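\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Storing a random bit sequence in a perceptron:\\
Basins of attraction of linear radius up to a load above one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perceptron with $N$ inputs is used to generate a random bit sequence of
period $P$. We prove that there are constants $\alpha_0>1$ and $\rho>0$ such
that, for $P\le\alpha_0N$ and with probability tending to one as
$P\to\infty$, suitable weights store the sequence and correct every set of
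$\rho P$ errors in the initial state. At a fixed load $P/N$ this is optimal
up to the value of $\rho$. The constants $\alpha_0-1$ and $\rho$ given by the
proof are very small.
\end{abstract}

\section{Introduction}

A perceptron whose output is shifted back into its input window is a bit
generator (Eisenstein et al 1995). If it predicts every bit of a periodic
sequence, then this sequence is a cycle of the generator. Such a cycle is
useful as an associative memory only if it can be recalled from a damaged
initial state.

Schr\"oder, Kinzel and Kanter (1996) trained a perceptron with $N$ inputs on
a ring of $P$ random bits. Their simulations gave a storage capacity
$P/N\simeq1.7$. They also showed that the trained generator is fragile: a
single wrong bit in the initial state is likely to lead to another sequence.
This leaves open whether the fragility comes from the weights which were
found, or from the architecture. The question is not trivial even for
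$P\le N$. There the perceptron can copy the bit produced one period earlier,
but it then copies every error, too. A majority vote over $k$ periods is
defeated by $k$ errors.

For fully connected networks much more is known. The Hopfield model with
independent patterns has energy barriers of linear height (Newman 1988) and
corrects a linear number of arbitrary errors, up to a residual error at
positive load (Koml\'os and Paturi 1988). Larger stabilities are known to
enlarge the basins (Kepler and Abbott 1988). These networks have of the order
of $N^2$ couplings. The bit generator has $N$, and it applies the same ones at
every step. Its cycles have been calculated for periodic weight vectors
(Schr\"oder and Kinzel 1998), and work on the model is reviewed by Kinzel
(2000). We know of no earlier proof that it can correct even one error in a
random sequence with $P/N$ fixed and larger than one.

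In this paper we construct weights which correct a linear number of errors,
placed by an adversary, at all loads up to a constant larger than one. Two
difficulties have to be overcome. First, the weights must classify all $P$
examples correctly while their Fourier spectrum stays bounded. Second, the
usual estimates for the action of a random circulant matrix on sparse vectors
lose logarithmic factors (Krahmer et al 2014), so they do not reach a linear
number of errors. We show that an error pattern is dispersed by the weights,
apart from a component with very few frequencies. Such a component has too
few degrees of freedom to fit the random bits, and for this reason it cannot
sustain itself.

Section 2 defines the model and states the result. Section 3 collects
estimates for random signs and sparse vectors. In Section 4 we show how small
stabilities can be repaired, and Section 5 gives the learning rule. The basin
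of attraction is analysed in Section 6, and Section 7 is a summary.

\section{Bit generator}

Let $S_t\in\{-1,1\}$, $t\in\mathbb Z/P\mathbb Z$, be independent unbiased
bits. The generator with weights $w_1,\dots,w_N$ is
\begin{equation}\label{gen}
x_t=\sign\sum_{j=1}^Nw_jx_{t-j},\qquad \sign0=1 .
\end{equation}
The weights \emph{store} $S$ if $x=S$ solves Eq.~(\ref{gen}). They store it
\emph{with radius} $r$ if, in addition, for every $\nu$ and every initial
state $(x_{\nu-N},\dots,x_{\nu-1})$ which differs from
$(S_{\nu-N},\dots,S_{\nu-1})$ in at most $r$ places, one has $x_t=S_t$ for all
large $t$. We write w.h.p.\ for ``with probability tending to one as
$P\to\infty$''.

\begin{theorem}\label{main}
There are absolute constants $\alpha_0>1$, $\rho>0$ and $C$ such that w.h.p.\
the following holds. For every $N\ge P/\alpha_0$ there are weights
$w_1,\dots,w_N$ which store $S$ with radius $\rho P$. From each initial state
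within this radius, the last error occurs within $CP^4$ steps.
\end{theorem}

For a non-constant sequence the radius is always less than
$\lceil N/2\rceil$, since some state lies within this distance of two
consecutive windows. Hence the largest possible radius is of exact order $N$
at every fixed load $0<P/N\le\alpha_0$.

We use the norms $|x|_p=(\sum_t|x_t|^p)^{1/p}$ and $\|x\|_p=P^{-1/p}|x|_p$,
and the unitary Fourier transform
\[
\hat x_k=P^{-1/2}\sum_tx_te^{-2\pi ikt/P},\qquad z=\hat S .
\]
A \emph{filter} is a real symmetric circulant matrix,
$(Wx)_t=\sum_jW_jx_{t-j}$ with $W_j=W_{-j}$. It multiplies $\hat x_k$ by a real
number $\widetilde W_k=\widetilde W_{-k}$, its \emph{spectrum}, and its
operator norm is $\|W\|=\max_k|\widetilde W_k|$. A filter has \emph{gap}
$\gamma$ if $W_j=0$ for $|j|\le\gamma P$. Its \emph{stabilities} are
$H_t=S_t(WS)_t$.

Let $W$ have gap $\gamma$ and let $N\ge(1-\gamma)P$. Put $w_j=W_j$ for $j<P$
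and $w_j=0$ for $j\ge P$. Place the last $P$ bits of the generator on the
ring; if $N<P$, complete the initial state with correct bits. Then step $t$ of
Eq.~(\ref{gen}) replaces the bit at site $t$ by $\sign(Wx)_t$. This is the
sequential dynamics of Hopfield (1982). Since $W_0=0$, a flip at site $t$
increases
\begin{equation}\label{phi}
\Phi(x)=\ip{x}{Wx}
\end{equation}
by $4|(Wx)_t|$. Generators with palindromic weights were studied by Cosnard et
al (1988).

For such weights a linear radius is possible only if the spectrum is at most a
constant times the mean stability. The next statement is not used later, but
it explains the construction.

\begin{proposition}\label{peak}
Let $W$ be a filter with $W_0=0$, mean stability $\bar H\ge0$ and largest
eigenvalue $\Lambda>0$. If $m$ is an integer with
$1+4P\bar H/\Lambda<m\le P$, then some configuration with at most $m$ errors
never reaches $S$.
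\end{proposition}

\begin{proof}
Take an eigenvector $y_t=\cos(2\pi kt/P)$ for $\Lambda$, so that
$\Phi(y)\ge\Lambda P/2$. Choose a random set of $m$ sites and a random sign
$\xi$. On these sites replace $S_t$ by independent bits with means $\xi y_t$.
The result $x$ satisfies
\[
\E\Phi(x)-\Phi(S)=\frac{m\,[(m-1)\Phi(y)-(2P-m-1)\Phi(S)]}{P(P-1)}>0,
\]
because $\Phi(S)=P\bar H$. But $\Phi$ never decreases.
\end{proof}

\section{Random signs and sparse vectors}

The letters $C$ and $c$ denote positive absolute constants which may change
from line to line, and $P$ is large. Let $Z$ be a standard complex Gaussian,
$\E|Z|^2=1$. By the central limit theorem, any fixed number of coefficients
$z_k$ with distinct $0<k<P/2$ converge to independent copies of $Z$, uniformly
in the choice of the frequencies.

Let $X(S)$ be a vector-valued function of the bits, complex entries being
counted as pairs of real ones. Let $S^i$ be $S$ with bit $i$ flipped, and let
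$DX$ be the matrix with columns $D_iX=X(S^i)-X(S)$. We call $X$
\emph{$L$-regular} if $\|DX\|\le L$ for all $S$. Thus $S$ and $z$ are
$2$-regular. A linear map multiplies $L$ by at most its norm, and a pair of
$L$-regular vectors is $2L$-regular.

\begin{lemma}\label{reg}
\emph{(a)} If $X$ is $L$-regular and $f$ is fixed, then
\[
\Pr\bigl(|\ip f{X-\E X}|>u\bigr)\le2\exp\bigl(-cu^2/(L^2|f|_2^2)\bigr).
\]
\emph{(b)} Let $X=(X_k)$ be $L$-regular with $X_k\in\R^4$. Let the maps $F_k$
have first and second derivatives bounded by $M$ on a convex set containing
the values of $X_k$. Then $(F_k(X_k))_k$ is $CM(L+L^2)$-regular.

\noindent\emph{(c)} If $X\in\R^P$ and $q\ge2$, then
$\operatorname{Var}\|X\|_q\le P^{-2/q}\,\E\|DX\|^2$.
\end{lemma}

\begin{proof}
(a) A function on the cube with $\sum_i(D_iF)^2\le v$ everywhere deviates from
its mean by $u$ with probability at most $2e^{-cu^2/v}$ (Boucheron et al 2013,
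Theorem 5.3). Here $v=L^2|f|_2^2$.

(b) By Taylor's formula the new matrix is $\operatorname{diag}(F_k')\,DX$ plus
a remainder whose $(k,i)$ block has norm at most $M|D_iX_k|^2$. The row and
column sums of these norms are at most $4ML^2$. By Schur's test, so is the norm
of the remainder.

(c) The Efron--Stein inequality gives
$\operatorname{Var}F\le\E\sum_i(F(S)-F(S^i))_+^2$. For $F=|X|_q$, convexity
gives $F(S)-F(S^i)\le-\ip f{D_iX}$ for a subgradient $f$, and $|f|_2\le1$.
\end{proof}

For $\Theta:\mathbb C\to\mathbb C$ commuting with conjugation, $\Theta[v]$ is
the real vector with Fourier coefficients $\Theta(\hat v_k)$. The map
$\clip_\kappa$ is the projection onto the disc $|\zeta|\le\kappa$; it is odd
and $1$-Lipschitz. Whenever a size $s$ is given, we put
\[
\delta=s/P,\qquad\mathcal V_s=\{v\in\R^P:|v|_1\le s,\ |v|_2^2\le s\}.
\]
The large Fourier coefficients of a vector in $\mathcal V_s$ can be described
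by far fewer than $s$ bits. The proof is Maurey's sampling argument, which
Rudelson and Vershynin (2008) used for Fourier matrices.

\begin{lemma}\label{net}
Let $P^{1/4}\le s\le cP$. Let $\Theta$ be $2$-Lipschitz and vanish for
$|\zeta|\le\delta^{1/4}$. Then $\{\Theta[v]:v\in\mathcal V_s\}$ is covered by
$\exp(s\delta^{1/9})$ Euclidean balls of radius $C\delta^{1/8}\sqrt s$ with
centres in this set.
\end{lemma}

\begin{proof}
Put $m=\lceil s\delta^{1/8}\rceil$ and $\kappa=\delta^{1/4}$. Draw $m$
independent vectors, each equal to the $t$-th unit vector times $\sign v_t$
with probability $|v_t|/s$, and to zero otherwise. Let $v'$ be $s/m$ times
their sum. The number of possible $v'$ is at most
$\binom{2P+m}m\le\exp(s\delta^{1/9})$.

The error $\xi_k=\hat v'_k-\hat v_k$ is a sum of $m$ independent centred terms
of modulus at most $2s/(m\sqrt P)$. Hence $\E|\xi_k|^2\le C\delta^{7/8}$ and
$\E|\xi_k|^4\le C\delta^{7/4}$. We have $\Theta(\hat v_k')=\Theta(\hat v_k)=0$
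unless $|\hat v_k|>\kappa/2$ or $|\xi_k|>\kappa/2$, and the first case occurs
for at most $4s/\kappa^2$ frequencies. Therefore
\[
\E|\Theta[v']-\Theta[v]|_2^2\le C\kappa^{-2}(s\delta^{7/8}+P\delta^{7/4})
\le Cs\delta^{1/4}.
\]
This gives a covering. Moving its centres into the set at most doubles the
radius.
\end{proof}

Next we prove an uncertainty principle for vectors which have the signs of
$S$. From now on $q=200$ and $p=200/199$.

\begin{lemma}\label{unc}
For every $A>0$ there is $A'$ such that w.h.p.\ every $V\in\R^P$ with
$S_tV_t\ge0$ for all $t$ satisfies
\[
\|\hat V\|_1\ge A\|V\|_p-A'\|V\|_1 .
\]
\end{lemma}

\begin{proof}
Let $y_1\ge y_2\ge\dots$ be the moduli of the entries of $V\ne0$. Let $i=s$
maximize $i^{0.99}y_i$, and scale $V$ so that $y_s=1$. Then
$y_i\le(s/i)^{0.99}$ for all $i$. Since $0.99p<1$, this gives
$\|V\|_p\le C\delta^{0.99}$. Also $\|V\|_1\ge\delta$. We show that w.h.p.\
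every such $V$ with $\delta$ below a small absolute constant satisfies
\begin{equation}\label{claim}
|\hat V|_1\ge s\delta^{-0.02}.
\end{equation}
This is enough. For $\delta$ below a constant $\delta_A$, Eq.~(\ref{claim})
gives $\|\hat V\|_1\ge\delta^{0.98}\ge A\|V\|_p$. For $\delta\ge\delta_A$ we
have $\|V\|_p\le C\delta_A^{-0.01}\|V\|_1$.

For $s\le P^{1/4}$, Eq.~(\ref{claim}) follows from
$|\hat V|_1\ge\sqrt P\,|V|_\infty\ge\sqrt P$. Let $s>P^{1/4}$ and suppose that
it fails. In this proof $o(s)$ means a quantity bounded by $Cs\delta^c$.
Write $V=b+v$, where $b$ consists of the $d=\lceil s\delta^{0.01}\rceil$
entries of largest modulus. The bound on $y_i$ shows that
$v\in\mathcal V_{s'}$ with $s'=Cs\delta^{-0.01}$. Put $\kappa=(s'/P)^{1/4}$.
We approximate the two parts $v-\clip_\kappa[v]$ and $\clip_\kappa[v]$ of $v$
separately.

By Lemma~\ref{net} for the size $s'$, the first part is within squared
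distance $o(s)$ of a fixed set of $e^{o(s)}$ vectors.

The second part is nearly determined by $b$, since
\[
|\clip_\kappa[v]+\clip_\kappa[b]|_2^2\le2\kappa|\hat V|_1=o(s).
\]
Moreover $|\hat b|_1\le|\hat V|_1+\sqrt P\,|v|_2\le P$. For each of the
$\binom Pd$ supports, the ball $|\hat b|_1\le P$ has an $s$-net in the norm
$|\hat b|_1$ with at most $(3/\delta)^d$ points. These are $e^{o(s)}$ points in
all. Replacing $b$ by the nearest one changes $\clip_\kappa[b]$ by a squared
distance of at most $2\kappa s=o(s)$.

So there is a set of $e^{o(s)}$ vectors, depending only on $s$ and $P$, which
contains some $v^\circ$ with $|v-v^\circ|_2^2=o(s)$. Now $S_tv_t\ge0$
everywhere, and $|v_t|\ge1$ at $s-d$ or more sites. Hence
$I=\{t:|v_t^\circ|\ge1/2\}$ has at least $s/2$ elements, and $S_tv_t^\circ<0$
for at most $|I|/4$ of them. For a fixed $v^\circ$ this event has probability
at most $e^{-s/16}$, by Hoeffding's inequality. A union bound over $v^\circ$
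and over $s>P^{1/4}$ completes the proof.
\end{proof}

\section{Perceptron: Repairing the stabilities}

A gap is produced by a smooth window. Fix a smooth even function $\chi$ which
is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$, and let $\gamma<1/4$. Multiplying
the entries $W_j$, $|j|\le P/2$, by $\chi(j/(\gamma P))$ convolves the spectrum
with a real even kernel $K$. By Poisson summation,
$K_k=\sum_{m\equiv k\ (P)}\gamma\hat\chi(\gamma m)$, where $\hat\chi$ is the
Fourier integral of $\chi$. Hence
\begin{equation}\label{K}
\sum_kK_k=1,\qquad\sum_k|K_k|\le C,\qquad\sum_k|K_{k+1}-K_k|\le C\gamma .
\end{equation}
For every real even sequence $\mu$, the spectrum $\mu-K*\mu$ belongs to a
filter with gap $\gamma$.

The next lemma turns an approximate solution of the storage problem into an
exact one, at a small cost in operator norm. The vector $r$ may depend on $S$
in any way.

\begin{lemma}\label{repair}
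There are absolute constants $\gamma_1>0$ and $C_1$ such that w.h.p.\ the
following holds. For every $r\in\R^P$ there is a filter $\Delta$ with gap
$\gamma_1$ such that
\[
\|\Delta\|\le\|r\|_q,\qquad S_t(\Delta S)_t\ge r_t-C_1\|r\|_q
\quad\mbox{for all }t .
\]
\end{lemma}

\begin{proof}
We use Talagrand's comparison theorem (see Vershynin 2018, Section 8.6). Let
$0\in T\subset\R^P$, and let $(Y_V)_{V\in T}$ be a centred process with $Y_0=0$
and $\Pr(|Y_V-Y_{V'}|>u)\le2\exp(-cu^2/|V-V'|_2^2)$. Then, with probability at
least $1-2e^{-u^2}$,
\[
\sup_T|Y_V|\le C\bigl(\E\sup_T\ip gV+u\operatorname{diam}T\bigr),
\]
where $g$ is a standard Gaussian vector. The ball $T=\{|V|_p\le1\}$ has
diameter $2$ and $\E\sup_T\ip gV=\E|g|_q\le CP^{1/q}$. Let $X$ be $C$-regular,
and let $F$ be a fixed $C$-Lipschitz map which is positively homogeneous of
degree one. By Lemma~\ref{reg}(a), w.h.p.
\begin{equation}\label{chain}
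|\ip{F(V)}{X-\E X}|\le CP\|V\|_p\quad\mbox{for all }V\in\R^P .
\end{equation}

Put $a_k=\re(\hat V_k\bar z_k)$, so that
$\ip V{\Delta S}=\sum_k\widetilde\Delta_ka_k$. Eq.~(\ref{chain}) with
$F_k=|\hat V_k|$ and $X_k=(1+|z_k|^2)^{1/2}$ gives
\begin{equation}\label{up}
\sum_k|a_k|\le C|\hat V|_1+CP\|V\|_p .
\end{equation}
For a lower bound, regard $A_k=(\hat V_k,\hat V_{k+1})$ and
$Z_k=(z_k,-z_{k+1})$ as vectors in $\R^4$. Then
\[
|a_k-a_{k+1}|=|A_k\cdot Z_k|\ge
\Bigl\langle\frac{A_k\otimes A_k}{|A_k|},
\frac{Z_k\otimes Z_k}{1+|Z_k|^2}\Bigr\rangle .
\]
The first factor, taken to be zero at $A_k=0$, is Lipschitz and homogeneous in
$A_k$. The second factors form a $C$-regular vector by Lemma~\ref{reg}(b).
Their means are positive semidefinite and, for all but $C$ frequencies,
converge uniformly to a positive multiple of the identity. Since
$|\hat V|_\infty\le P\|V\|_p$, Eq.~(\ref{chain}) gives
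\begin{equation}\label{low}
\sum_k|a_k-a_{k+1}|\ge c|\hat V|_1-CP\|V\|_p .
\end{equation}

By Eq.~(\ref{K}) the left side of Eq.~(\ref{low}) is at most
$2|a-K*a|_1+C\gamma|a|_1$. For a small absolute value $\gamma=\gamma_1$,
Eqs.~(\ref{up}) and (\ref{low}) therefore give
$|a-K*a|_1\ge c|\hat V|_1-CP\|V\|_p$.

Let $\mathcal K$ be the compact convex set of filters with gap $\gamma_1$ and
norm at most one. It contains the filter with spectrum $(\mu-K*\mu)/C$, where
$\mu=\sign(a-K*a)$. Consequently, for every $V$ with $S_tV_t\ge0$,
\[
\max_{\Delta\in\mathcal K}\frac1P\ip V{\Delta S}
\ge c\|\hat V\|_1-C\|V\|_p\ge\|V\|_p-C_1\|V\|_1 .
\]
The last step is Lemma~\ref{unc} with a large absolute $A$. By scaling we may
assume $\|r\|_q=1$. Put $V_t=y_tS_t$. H\"older's inequality shows that for
every probability vector $y$
\[
\max_{\Delta\in\mathcal K}\sum_ty_t\bigl(S_t(\Delta S)_t-r_t+C_1\bigr)\ge0 .
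\]
By the minimax theorem a single $\Delta$ works for all $y$.
\end{proof}

\section{Perceptron: Learning rule}

The identity has spectrum $1$ and stabilities $1$, but it has no gap. We lower
its spectrum to mean zero, mainly at frequencies where $|z_k|$ is small. This
changes the stabilities very little, because $\E|Z|^{-2}=\infty$. The same
weighting by the inverse spectral density appears in Kolmogorov's (1941)
interpolation of stationary sequences.

For small $\eta>0$ let
\[
\varphi(\zeta)=a\Bigl(1+\frac1{|\zeta|^2+\eta}\Bigr),\qquad
\beta=\E\varphi(Z)|Z|^2,\qquad\sigma^2=\E\varphi(Z)^2|Z|^2-\beta^2 ,
\]
where $a$ is fixed by $\E\varphi(Z)=1$. Since $|Z|^2$ is exponentially
distributed, $1/a=\ln(1/\eta)+O(1)$, $\beta\le2a$ and $\sigma^2=a+O(a^2)$.
Thus $\sigma\to0$ as $\eta\to0$, and $\beta\le3\sigma^2$. We fix $\eta$ so that
$\sigma$ is a sufficiently small absolute constant, and put
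\[
\eps=\sigma^3,\qquad\theta=1-\sigma/4 .
\]
The constants $C$ and $c$ do not depend on this choice. Those which do are
written $C_\sigma$ or $L$.

Define the real vectors $n$ and $h$ by
\[
\hat n_k=\varphi(z_k)z_k,\qquad h_t=1-S_tn_t .
\]
The $h_t$ are the stabilities of the filter with spectrum $1-\varphi(z_k)$. The
vector $n$ is $C_\sigma$-regular, it is odd in $S$, and it is shifted when $S$
is shifted. In particular the law of $(S_t,h_t)$ does not depend on $t$, and
$S_t$ is independent of $h_t$.

\begin{lemma}\label{clt}
As $P\to\infty$, $S_0n_0$ converges in law, and with all moments, to a Gaussian
with mean $\beta$ and variance $\sigma^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{reg}(a) all moments are bounded, so convergence in law is
enough. We may condition on $S_0=1$. Then $n_0=G(S)$, where
\[
G(x)=P^{-1/2}\sum_k\psi(\hat x_k),\qquad\psi(\zeta)=\varphi(\zeta)\re\zeta .
\]
The function $\psi$ is odd, and its derivatives of each positive order are
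bounded. Hence $\partial_j^mG=O(P^{(1-m)/2})$ for $m\ge1$. We replace the bits
$S_j$, $j\ne0$, by standard Gaussians one at a time (Lindeberg's method; see
Chatterjee 2006).

Consider the step for bit $j$. Let $x$ have $x_0=1$, $x_j=0$, and independent
signs or Gaussians elsewhere. With $\omega=e^{-2\pi ij/P}$, put
\[
A=\partial_jG(x)=\frac1P\sum_k\psi'(\hat x_k)[\omega^k],\qquad
B=\partial_j^2G(x)=\frac1{P^{3/2}}\sum_k\psi''(\hat x_k)[\omega^k,\omega^k].
\]
The following estimates are uniform in $j$. The terms of the second sum are
bounded and odd in $\hat x_k$. All but $O(P)$ pairs $(\hat x_k,\hat x_{k'})$
converge uniformly to independent copies of $Z$. Thus $\E B^2=o(1/P)$.

For $k\ne0,P/2$ the ordinary Lindeberg bound gives
$\E\psi'(\hat x_k)=\E\psi'(Z)+O(P^{-1/2})$. Since $\sum_k\omega^k=0$, we get
$\E A=O(P^{-1/2})$. Let $A^{(i)}$ be $A$ with $x_i$ resampled, and
$Y=\sum_i\E[(A-A^{(i)})^2\mid x]$. The gradient of $A$ has norm $O(P^{-1/2})$,
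by unitarity, and its second partial derivatives are $O(1/P)$. So
$Y=O((1+|x|_\infty^4)/P)$. The moment form of the Efron--Stein inequality,
$\E(A-\E A)^4\le C\,\E Y^2$ (Boucheron et al 2013, Chapter 15), now gives
$\E A^4=o(1/P)$.

Let $F$ be a test function with four bounded derivatives, and let $\xi$ be the
sign or the Gaussian to be placed at site $j$. For $|x_j|\le|\xi|$ we have
$|\partial_jG|\le|A|+O(|\xi|P^{-1/2})$ and
$|\partial_j^2G|\le|B|+O(|\xi|/P)$. By the chain rule,
\[
\partial_j^4F(G)=O\bigl(A^4+B^2+|A|/P+(1+\xi^4)P^{-3/2}\bigr).
\]
Signs and Gaussians have the same first three moments, and $\xi$ is
independent of $A$ and $B$. So each step changes $\E F(G)$ by $o(1/P)$.

Finally let $g$ be a standard Gaussian vector. Its Fourier coefficients with
$0<k<P/2$ are independent. Hence $(G(g),g_0)$ converges to a centred Gaussian
pair with variances $\sigma^2+\beta^2$ and $1$ and with covariance $\beta$.
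Also $\partial_0G(g)\to\E\psi'(Z)[1]=\beta$ in probability, by Gaussian
integration by parts. Setting $g_0$ equal to $1$ thus gives the value
$G(g)+\beta(1-g_0)+o(1)$, which has the stated limit.
\end{proof}

It follows that, for large $P$,
\begin{equation}\label{gain}
\Pr(h_0\le b+\sigma/4)\le\theta b\qquad\mbox{for all }b\ge1/2 .
\end{equation}
Indeed, for $b\le0.8$ the left side is at most $\Pr(h_0\le0.9)\le0.4$. For
$0.8\le b\le1/\theta$ it is at most $\Pr(h_0\le1+7\sigma/12)\le0.75$. For larger
$b$ the right side exceeds one. Note that the fluctuations of $h_t$ are needed
here: Eq.~(\ref{gain}) would be false for $h_t\equiv1$.

To obtain a gap without raising the spectrum, we normalize $\varphi(z_k)$
locally. Let $\ell$ be a large integer, to be chosen depending on $\sigma$, and
let $K$ be the kernel for $\gamma=\ell^{-2}\le\gamma_1$. Put
\begin{equation}\label{rule}
\pi_{mk}=\frac{\varphi(z_k)\,\mathbf 1_{|k-m|\le\ell}}
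{\sum_{|k'-m|\le\ell}\varphi(z_{k'})},\qquad
\mu_k=\sum_m\pi_{mk},\qquad
\widetilde W^0=K*\mu-\mu .
\end{equation}
The filter $W^0$ has gap $\gamma$. The function $\varphi$ is bounded above and
away from zero, and $\mu$ arises from $(\varphi(z_k))_k$ by two averagings, one
reciprocal and one product. By Lemma~\ref{reg}(b), the spectrum
$\widetilde W^0$ is therefore $L$-regular and bounded by $L$, where $L\ge1$
depends on $\sigma$ but not on $\ell$.

\begin{proposition}\label{weights}
For a sufficiently large fixed $\ell$ and large $P$ the following hold.

\emph{(a)} $\widetilde W_k^0\le1+\eps$ for all $k$ and all $S$.

\emph{(b)} $|\E\widetilde W_k^0|\le\eps$ for all but $C\ell$ frequencies.

\emph{(c)} W.h.p.\ there is a filter $W$ with gap $\gamma$ and entries in
$P^{-2}\mathbb Z$ such that
\begin{equation}\label{W}
\|W-W^0\|\le\eps,\qquad H_t=S_t(WS)_t\ge\max(3/4,h_t)-\eps
\quad\mbox{for all }t .
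\end{equation}
\end{proposition}

\begin{proof}
Since $\sum_k\pi_{mk}=1$, Eq.~(\ref{K}) gives
\[
|(K*\mu)_j-1|=\Bigl|\sum_{m,k}\pi_{mk}(K_{j-k}-K_{j-m})\Bigr|
\le C\ell\gamma=C/\ell .
\]
Together with $\mu\ge0$ this proves (a).

Put $\zeta_k=\widetilde W_k^0-1+\varphi(z_k)$. Suppose that $k$ is further than
$2\ell$ from $0$ and $P/2$. Then each denominator occurring in $\mu_k$ is, in
the limit, a sum of $2\ell+1$ independent bounded variables with mean one.
Hence $\E\zeta_k^4\le C_\sigma\ell^{-2}+o(1)$. As $\E\varphi(z_k)\to1$, this
proves (b).

For (c), write $W^0S=S-n+d$, where $\hat d_k=\zeta_kz_k$. All $d_t$ have the
same law. By Parseval and Cauchy--Schwarz, $\E d_0^2\le C_\sigma/\ell+o(1)$.
We also need higher moments. The vector $(W_j^0)_j$ has Euclidean norm at most
$L$ and is $(L/\sqrt P)$-regular. We have
\[
D_i(W^0S)_0=\sum_j(D_iW_j^0)S_j-2S_iW_i^0-2S_iD_iW_i^0 ,
\]
and each of the three terms has sum of squares over $i$ at most $4L^2$. So
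$d_0$ is $C_\sigma$-regular. It is odd in $S$, and Lemma~\ref{reg}(a) bounds
its moments independently of $\ell$. Therefore
$\E d_0^q\le(\E d_0^2\,\E d_0^{2q-2})^{1/2}\le(\sigma^4/2)^q$ for large $\ell$
and $P$.

To pass from means to probabilities, use the product rule
\[
D_i\hat d_k=z_kD_i\zeta_k+\zeta_kD_iz_k+D_i\zeta_k\,D_iz_k .
\]
Since $|D_iz_k|=2/\sqrt P$, the last term has Hilbert--Schmidt norm at most
$C_\sigma$. Thus $\|Dd\|\le C_\sigma(1+|z|_\infty)$, and
$\E|z|_\infty^2\le C\ln P$. By Lemma~\ref{reg}(c), w.h.p.\
$\|d\|_q\le\sigma^4$. Lemmas~\ref{reg}(c) and \ref{clt} likewise give
$\|n\|_{4q}\le C\sigma$ w.h.p.

The deficits $r_t=\max(3/4,h_t)-S_t(W^0S)_t$ satisfy
\[
|r_t|\le(|n_t|-1/4)_++|d_t|\le64n_t^4+|d_t| ,
\]
so $\|r\|_q\le C\sigma^4$. Add to $W^0$ the filter $\Delta$ of
Lemma~\ref{repair}. The constant $C_1$ is absolute, so for small $\sigma$ the
sum satisfies Eq.~(\ref{W}) with $\eps/2$ in place of $\eps$. Rounding its
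entries changes the operator and the stabilities by at most $1/P$.
\end{proof}

\section{Basin of attraction}

Let $\mathcal S_s\subset\mathcal V_s$ be the set of vectors in $\{0,\pm1\}^P$
with $s$ non-zero entries. We split $v\in\mathcal S_s$ as
\begin{equation}\label{split}
v=f+g,\qquad g=\clip_R[v],\qquad R=\delta^{-1/20}.
\end{equation}
By Parseval, $f$ has at most $s\delta^{1/10}$ non-zero Fourier coefficients.
If $s\le P^{1/4}$, then $f=0$, because $|\hat v|_\infty\le s/\sqrt P$. In this
section $\delta_*>0$ is a constant which is sufficiently small in terms of
$\sigma$ and $\ell$. We first show that the weights disperse $g$.

\begin{lemma}\label{disp}
W.h.p.\ $|\ip y{W^0\clip_R[v]}|\le2\eps s$ for all $1\le s\le\delta_*P$ and all
$y,v\in\mathcal S_s$.
\end{lemma}

\begin{proof}
The Fourier coefficients of $y$ and $g$ have modulus at most $s/\sqrt P$. By
Proposition~\ref{weights}(b),
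$|\ip y{(\E W^0)g}|\le\eps s+C\ell Ls\delta$. It remains to treat
$Q=W^0-\E W^0$.

By Lemma~\ref{reg}(a), w.h.p.\ all entries of $Q$ have modulus at most
$P^{-1/3}$. For $s\le P^{1/4}$ this gives
$|\ip y{Qg}|\le s^2P^{-1/3}\le sP^{-1/12}$.

Let $s>P^{1/4}$. Consider a fixed family of at most $e^M$ pairs $(x,x')$, where
$M\ge P^{1/8}$. Lemma~\ref{reg}(a) shows that, except with probability
$2e^{-M}$, all of them satisfy
\begin{equation}\label{pairs}
|\ip x{Qx'}|\le CL\sqrt M\,|x|_2\,|\hat x'|_\infty .
\end{equation}
Put $\kappa=\delta^{1/4}$, $y_1=\clip_\kappa[y]$, $y_2=y-y_1$,
$g_1=\clip_\kappa[v]$ and $g_2=g-g_1$. These vectors have norm at most
$\sqrt s$, and
\[
\ip y{Qg}=\ip y{Qg_1}+\ip{g_2}{Qy_1}+\ip{y_2}{Qg_2}.
\]
For the first two terms we use Eq.~(\ref{pairs}) for all choices of $y$ and
$v$, with $M=Cs\ln(1/\delta)$. This bounds them by
$CLs\delta^{1/4}\sqrt{\ln(1/\delta)}$.

In the third term we replace $y_2$ and $g_2$ by centres of the coverings of
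Lemma~\ref{net}, at a cost of $CLs\delta^{1/8}$. For the pairs of centres we
can take $M=2s\delta^{1/9}$. Then Eq.~(\ref{pairs}) gives the bound
$CLs\delta^{1/18}R=CLs\delta^{1/180}$. All these bounds are a small multiple
of $\eps s$ when $\delta_*$ is small. A union bound over $s$ ends the proof.
\end{proof}

The part $f$ need not be dispersed. However, the bits and the $h_t$ look
typical from the point of view of every vector with so few frequencies.

\begin{lemma}\label{equi}
Let $\Psi(a,b,h)$ be bounded and Lipschitz, with bounded first and second
derivatives in $h$, and let it vanish when $|a|,|b|\le1/4$. Put
$\bar\Psi(a,b)=\E\Psi(S_0a,S_0b,h_0)$. If $\delta_*$ is small enough,
depending also on $\Psi$, then w.h.p.
\[
\sum_t\Psi(S_tf_t,S_tu_t,h_t)\le\sum_t\bar\Psi(f_t,u_t)+\eps s
\]
for all $P^{1/4}\le s\le\delta_*P$ and all $f,u\in\R^P$ which have norm at most
$2L\sqrt s$ and at most $s\delta^{1/10}$ non-zero Fourier coefficients each.
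\end{lemma}

\begin{proof}
Here implied constants may depend on $\sigma$ and $\Psi$, but not on $\delta$.
Fix $f$ and $u$. Only the $O(s)$ sites with $\max(|f_t|,|u_t|)>1/4$
contribute. The term at site $t$ is
\[
\tfrac12(1+S_t)\Psi(f_t,u_t,1-n_t)+\tfrac12(1-S_t)\Psi(-f_t,-u_t,1+n_t).
\]
These terms have means $\bar\Psi(f_t,u_t)$, and by Lemma~\ref{reg}(b) they form
an $O(1)$-regular vector. By Lemma~\ref{reg}(a), their sum exceeds its mean by
$\eps s/2$ with probability at most $2e^{-c's}$, where $c'>0$ does not depend
on $\delta$.

If $f$ and $u$ move by $\xi\sqrt s$ within the given class, both sums change
by $O(\xi s)$, again because only $O(s)$ sites contribute. So it suffices to
treat a $\xi\sqrt s$-net for a small constant $\xi$. Choosing the frequencies
and then their coefficients gives such a net with
$\exp[O(s\delta^{1/10}\ln(1/\delta))]\le e^{c's/2}$ points. A union bound over
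the net and over $s$ ends the proof.
\end{proof}

We can now describe the neighbourhood of the stored sequence.

\begin{proposition}\label{well}
W.h.p.\ the filter $W$ of Proposition~\ref{weights} has the following property.
Let $x\in\{\pm1\}^P$ differ from $S$ on a set $B$ of $s$ sites, where
$1\le s\le\delta_*P$. Then

\emph{(a)} $\Phi(x)\le\Phi(S)-s/2$;

\emph{(b)} $x_t(Wx)_t<0$ for some $t\in B$.
\end{proposition}

\begin{proof}
Write $x=S-2v$ with $v_t=S_t\mathbf 1_B(t)$. Split $v$ as in
Eq.~(\ref{split}), and write
\[
2Wv=u+e,\qquad u=2W^0f,\qquad e=2W^0g+2(W-W^0)v .
\]
Lemma~\ref{disp} and Eq.~(\ref{W}) give
\begin{equation}\label{err}
\sum_{t\in B}|e_t|\le6\eps s .
\end{equation}
We apply Lemma~\ref{equi} to $f$ and $u$, with two functions $\Psi_1,\Psi_2$
which depend only on $\sigma$. For $s\le P^{1/4}$ its conclusion holds
trivially, since then $f=u=0$.

For each $k$ the number $\overline{\hat v_k}\hat f_k$ is real and at least
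$|\hat f_k|^2$. Hence $|f|_2^2\le\ip vf\le s$, and
Proposition~\ref{weights}(a) gives
\[
\tfrac12\ip vu\le(1+\eps)\ip vf\le2\ip vf-|f|_2^2+\eps s .
\]
Let $a^*$ denote the point of $[-1,1]$ nearest to the real number $a$.
Replacing $f_t$ by $f_t^*$ does not decrease $2v_tf_t-f_t^2$. Therefore
\begin{equation}\label{J}
\tfrac12\ip vu\le J+\eps s,\qquad J=2\sum_{t\in B}S_tf_t^*-|f^*|_2^2 .
\end{equation}

(a) Take $\Psi_1=(2a^*-1/2)_+$. Then $\bar\Psi_1=(|a^*|-1/4)_+\le(a^*)^2$, so
\[
\sum_{t\in B}(2S_tf_t^*-1/2)\le\sum_t\Psi_1(S_tf_t)\le|f^*|_2^2+\eps s .
\]
This says that $J\le s/2+\eps s$. By Eqs.~(\ref{err}) and (\ref{J}),
$\ip v{Wv}\le s/2+5\eps s$. Thus
\[
\Phi(S)-\Phi(x)=4\sum_{t\in B}H_t-4\ip v{Wv}\ge(1-24\eps)s\ge s/2 .
\]

(b) Suppose that $x_t(Wx)_t\ge0$ on all of $B$. This means that
\begin{equation}\label{fix}
S_tu_t+S_te_t\ge H_t\ge\max(3/4,h_t)-\eps\qquad(t\in B).
\end{equation}
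Summing and using Eqs.~(\ref{err}) and (\ref{J}), we get $J\ge s/3$. Since
$J\le2\sqrt s\,|f^*|_2$, it follows that
\begin{equation}\label{big}
|f^*|_2^2\ge s/36 .
\end{equation}

Choose smooth functions $\omega_1,\omega_2$ with values in $[0,1]$. The first
is $0$ below $1/2$ and $1$ above $2/3$. The second is $0$ below $-\sigma/4$ and
$1$ above $-\sigma/8$. Take
\[
\Psi_2(a,b,h)=(2a^*-b/2)_+\;\omega_1(b)\,\omega_2(b-h).
\]
In its mean at most one value of $S_0$ contributes, and $S_0$ is independent
of $h_0$. By Eq.~(\ref{gain}),
\[
\bar\Psi_2(a,b)\le\tfrac12\,(2|a^*|-|b|/2)_+\;\theta|b|\le\theta(a^*)^2 .
\]

If $t\in B$ and $|e_t|\le\sigma/10$, then Eq.~(\ref{fix}) shows that
$\omega_1(S_tu_t)=\omega_2(S_tu_t-h_t)=1$. At such a site
$2S_tf_t^*-S_tu_t/2\le\Psi_2(S_tf_t,S_tu_t,h_t)$. By Eq.~(\ref{err}) there are
at most $60\sigma^2s$ other sites in $B$, and there Eq.~(\ref{fix}) gives
$2S_tf_t^*-S_tu_t/2\le2+|e_t|/2$. Eq.~(\ref{J}) and Lemma~\ref{equi} now yield
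\[
|f^*|_2^2\le\sum_{t\in B}(2S_tf_t^*-S_tu_t/2)+\eps s
\le\theta|f^*|_2^2+120\sigma^2s+5\eps s .
\]
Since $1-\theta=\sigma/4$, we obtain $|f^*|_2^2\le500\sigma s$. For small
$\sigma$ this contradicts Eq.~(\ref{big}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The constants have been fixed in the order $\sigma$, $\ell$, $\delta_*$, so
they are absolute. Put $\alpha_0=1/(1-\gamma)$, and obtain the weights from $W$
as in Section 2. By Eq.~(\ref{W}) all stabilities are positive, so $S$ is
stored.

An initial state with at most $\rho P$ errors gives a configuration $x$ on the
ring with
\[
\Phi(S)-\Phi(x)=\ip{S-x}{W(S+x)}\le4(L+1)\sqrt\rho\,P .
\]
Choose $\rho<\delta_*/2$ so that this is at most $\delta_*P/4$. The function
$\Phi$ never decreases, and the number of errors changes by at most one per
step. By Proposition~\ref{well}(a), this number never reaches
$\lfloor\delta_*P\rfloor$.

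All fields lie in $P^{-2}\mathbb Z$, and a flip at zero field goes from $-1$ to
$1$. So each flip raises $\Phi(x)+P^{-2}\sum_tx_t$ by at least $2P^{-2}$. This
quantity is $O(P)$, hence there are $O(P^3)$ flips. Within $O(P^4)$ steps there
are therefore $P$ consecutive steps without a flip. The configuration is then a
fixed point with fewer than $\delta_*P$ errors. By Proposition~\ref{well}(b),
it is $S$.
\end{proof}

\section{Summary}

The small basin of attraction seen in simulations is not forced by the
architecture of the bit generator. For large $P$ and all loads up to a constant
$\alpha_0>1$, almost every sequence can be stored so that any $\rho P$ errors
in the initial state are removed completely and the phase is recovered. At a
fixed load no weights can do better by more than a constant factor.

The weights are a filter whose spectrum is close to one, except at the
frequencies where the sequence has little power. A bounded spectrum, relative
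to the mean stability, is necessary for symmetric weights by
Proposition~\ref{peak}. The fluctuations of the stabilities are used to exclude
spurious states near the sequence.

Our proof gives only very small values of $\alpha_0-1$ and $\rho$, and it says
nothing about the sizes used in simulations. Whether a linear radius is
possible at all loads below the numerical capacity $1.7$ remains open.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Boucheron S, Lugosi G and Massart P 2013 {\it Concentration
Inequalities} (Oxford: Oxford University Press)
\item Chatterjee S 2006 {\it Ann. Probab.} {\bf 34} 2061
\item Cosnard M, Moumida D, Goles E and de St.~Pierre T 1988 {\it Complex
Systems} {\bf 2} 161
\item Eisenstein E, Kanter I, Kessler D A and Kinzel W 1995 {\it Phys. Rev.
Lett.} {\bf 74} 6
\item Hopfield J J 1982 {\it Proc. Natl Acad. Sci. USA} {\bf 79} 2554
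\item Kepler T B and Abbott L F 1988 {\it J. Physique} {\bf 49} 1657
\item Kinzel W 2000 Predicting and generating time series by neural networks:
An investigation using statistical physics, arXiv:cond-mat/0010343
\item Kolmogorov A N 1941 {\it Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 5} 3
\item Koml\'os J and Paturi R 1988 {\it Neural Networks} {\bf 1} 239
\item Krahmer F, Mendelson S and Rauhut H 2014 {\it Comm. Pure Appl. Math.}
{\bf 67} 1877
\item Newman C M 1988 {\it Neural Networks} {\bf 1} 223
\item Rudelson M and Vershynin R 2008 {\it Comm. Pure Appl. Math.} {\bf 61}
1025
\item Schr\"oder M and Kinzel W 1998 Limit cycles of a perceptron,
arXiv:cond-mat/9710010
\item Schr\"oder M, Kinzel W and Kanter I 1996 Training a perceptron by a bit
sequence: Storage capacity, arXiv:cond-mat/9607040
\item Vershynin R 2018 {\it High-Dimensional Probability} (Cambridge:
Cambridge University Press)
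\end{list}

\end{document}
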